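# Balanced Mini-Batches for Zeroth-Order Finite-Sum Optimization: The Effective Rank Replaces the Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variance-reduced zeroth-order methods find an $\varepsilon$-stationary point of an average of $n$ smooth non-convex functions on $\mathbb R^d$ with $O(dn+d\sqrt n\,T)$ function values, where $T=L\Delta/\varepsilon^2$. We show how this cost depends on redundancy among the components, measured by the eigenvalues of the covariance of their gradients. The eigenvectors are unknown and may change from point to point. Our algorithm uses a few function values per component to decide which components are worth differentiating. For $d\ge n$ and every eigenvalue profile, it needs $O(d\kappa+d\sqrt\kappa\,T)$ values, where $\kappa\le n$ is an effective rank. For covariance rank $r$ and any $n$, it needs $O(r(n+d)+(d\sqrt r+r\sqrt n)T)$ values. In high dimension both bounds are optimal up to constants among all randomized algorithms, the second when $r$ is at least logarithmic. A version that is not told the eigenvalues loses only logarithmic factors. No such saving is possible for gradient queries.

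**Keywords:** Zeroth-order Algorithm; Adaptive Sampling; Variance Reduction; Finite-sum Optimization; Lower Bound.

## 1. Introduction

Many learning problems minimize an average of $n$ smooth non-convex losses. Write $T=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\varepsilon$ the target gradient norm. SPIDER [1] needs $O(n+\sqrt n\,T)$ component gradients, and nested variance reduction [2] matches this up to logarithms. Peng, Tang and Jia [3] proved that this is optimal even for individually smooth components. AdaSPIDER [4] retains the dependence on $n$ and $\varepsilon$, up to logarithms, with an adaptive step size.

When only function values are available, the standard bounds are $d$ times larger. Ghadimi and Lan [5] obtained $O(d\varepsilon^{-4})$ under bounded variance. Variance reduction gives $O(dn+d\sqrt n\,T)$, or $O(d\varepsilon^{-3})$ under bounded variance [1, 6]. Xia and Yuan [7] recently proved that the product $d\varepsilon^{-4}$ is unavoidable in the worst case when only the average is smooth. The factor $d$ can be reduced when the Hessian has small trace [8] or the objective varies mainly in a fixed subspace [9]. On the first-order side, low-rank gradient structure has been exploited for losses that are smooth in the data [10], and Dorn [11] treats sums with few exceptional components.

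Our starting point is ZO-AdaSPIDER of Zhu and Zhang [12], which asks what adaptivity can contribute to zeroth-order variance reduction. That method adapts its step size, but it still spends $\Theta(d)$ values on a blindly drawn component. Its stated rate corresponds to the same $d\sqrt n\,\varepsilon^{-2}$ queries, up to logarithms. A value oracle permits another kind of adaptivity: one can inspect many components cheaply before differentiating a few. We determine how much this gains. The contributions are as follows.

1) We construct an estimator whose variance is controlled by the tails of the spectrum of the gradient covariance. It yields a query bound for every spectral profile (Theorem 1), also when the profile is unknown (Theorem 2). No fixed subspace or low-rank Hessian is assumed.

2) We prove lower bounds for arbitrary randomized algorithms with exact values (Theorem 3). They give the complexities in Table 1.

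3) We show that the gain is specific to function values. Even at logarithmic rank, $\Omega(n+\sqrt n\,T)$ component gradients are necessary. Our bounds therefore cannot be reached by replacing each gradient in a first-order method with $d$ finite differences.

**Table 1.** Number of function values. Corollary 1 gives the conditions; the lower bounds need $d\ge CT\log(nT)$.

| Gradient covariance | Earlier upper bound | This paper |
|---|---|---|
| any spectrum, $d\ge n$ | $dn+d\sqrt n\,T$ | $\Theta(d\kappa+d\sqrt\kappa\,T)$ |
| rank at most $r$ | $dn+d\sqrt n\,T$ | $\Theta(r(n+d)+(d\sqrt r+r\sqrt n)T)$ |
| eigenvalues decay as $j^{-\alpha}$ | $d\varepsilon^{-3}$ | $\tilde\Theta(d\varepsilon^{-2-1/\alpha}+\varepsilon^{-3})$ |
| the same, with arbitrarily large component smoothness constants | $d\varepsilon^{-4}$ | $\tilde\Theta(d\varepsilon^{-2-2/\alpha}+\varepsilon^{-4})$ |

Several tools are borrowed. Sampling subject to linear balance constraints is the cube method of Deville and Tillé [13]. Lemma 1 is a form of the sub-isotropic rounding of Bansal and Garg [14] and Bansal [15]. The Gaussian calculation in Lemma 2 is that of Halko, Martinsson and Tropp [16]. Compression of fully observed gradients or data appears in [17, 18], whereas our estimator selects vectors before observing them. The nested reference points follow [2]. The lower bound uses a hidden chain [19], directions spread across components [3], and a gate in a separate block of variables, as in [7].

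Section 2 states the problem, Section 3 gives the algorithm and assumptions, Section 4 contains the proofs, and Section 5 concludes.

## 2. Problem Statement and the Notations

### 2.1. Problem Statement

We seek a point with $\|\nabla f(x)\|\le\varepsilon$, where
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
A query $(i,x)$ returns the exact value $f_i(x)$. Algorithms may be randomized and adaptive, and may output any point. The *complexity* of a class is the least query budget that gives success probability at least $2/3$ on each of its members.

For $\mu>0$, define the central difference and the coordinate estimator by
$$D_gf_i(x)=\frac{f_i(x+\mu g)-f_i(x-\mu g)}{2\mu},\qquad \hat\nabla f_i(x)=\sum_{j=1}^dD_{e_j}f_i(x)\,e_j. \tag{2}$$

### 2.2. Notations

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants. For vectors $a_1,\dots,a_n$ with mean $\bar a$, put
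$$\operatorname{tail}_k(a)=\min_{\dim V\le k}\ \frac1n\sum_i\operatorname{dist}(a_i-\bar a,V)^2,$$
where $V$ ranges over linear subspaces. This is the sum of all but the $k$ largest eigenvalues of their covariance matrix.

## 3. Algorithm Design and Assumptions

### 3.1. Algorithm Design

The estimator maintains a weighted mini-batch. Each stage measures the surviving components along random directions. It then discards components while preserving the weighted mean of those measurements exactly. Only the last survivors receive a coordinate estimator.

A *schedule* is a list of stages $(k,m)$, with integer $k\ge0$ and real $m\ge1$. Stages with $m\ge n$ are always deleted from the list.

**Algorithm 1: Balanced estimator**

*Input:* a schedule, and either a point $x$ or a pair $(x,x')$. Write $\hat a_i(g)=D_gf_i(x)$ for a point, and $\hat a_i(g)=D_gf_i(x)-D_gf_i(x')$ for a pair.

1. Set $w=(1/n,\dots,1/n)$.
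2. For each stage $(k,m)$:
   - Put $s=2\min(k,d)+1$ if $k\ge1$, and $s=0$ otherwise.
   - Draw independent $g_1,\dots,g_s\sim N(0,I_d)$.
   - For $i\in\operatorname{supp}w$, compute $y_i=(\hat a_i(g_1),\dots,\hat a_i(g_s))$.
   - Replace $w$ by the random vector $w'$ of Lemma 1.
3. Return $\sum_iw_i\tilde a_i$, where $\tilde a_i=\sum_j\hat a_i(e_j)e_j$ is computed only if $w_i>0$.

**Algorithm 2: Balanced zeroth-order descent**

*Input:* step length $h$, depth $K$, and schedules $\mathcal S_0,\dots,\mathcal S_{K-1},\mathcal S_\infty$.

1. Set $x_0=0$. Obtain $v_0$ from Algorithm 1 at $x_0$ with $\mathcal S_\infty$.
2. For $t=1,\dots,2^K-1$:
   - Set $x_t=x_{t-1}-hv_{t-1}/\|v_{t-1}\|$, with $0/0=0$.
   - Let $2^l$ be the largest power of two dividing $t$, and put $t'=t-2^l$.
   - Let $v_t$ be $v_{t'}$ plus the output of Algorithm 1 at $(x_t,x_{t'})$ with $\mathcal S_l$.
3. Return a uniformly random one of $x_0,\dots,x_{2^K-1}$.

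### 3.2. Assumptions

**Assumption 1:** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. We take $T=L\Delta/\varepsilon^2\ge10$.

**Assumption 2:** The components are differentiable, and for some $\gamma\ge1$ and all $x,x'$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le\gamma^2L^2\|x-x'\|^2.$$

**Assumption 3:** There are $\infty\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ such that, for all $x$ and $k\ge1$,
$$\operatorname{tail}_{k-1}\big(\nabla f_1(x),\dots,\nabla f_n(x)\big)\le\sigma_k^2.$$
Without loss of generality, $\sigma_k=0$ for $k>\min(n,d)$.

The usual variance-reduction setting is $\gamma=1$. Our query bounds stop depending on $\gamma$ once $\gamma\ge\sqrt n$. Assumption 3 excludes no instance, since infinite values are allowed.

For example, let $f_i(x)=\ell_i(H(x))+R(x)$, where $H:\mathbb R^d\to\mathbb R^r$ is an unknown nonlinear simulator and $\ell_i$ compares its output with the $i$-th observation. Then $\sigma_{r+1}=0$, although the span of the centered gradients rotates with $x$. For logistic regression, the $\sigma_k^2$ can be taken to be the spectral tails of the second-moment matrix of the data.

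Define
$$N_k=\min\{n,\max(1,\sigma_k^2/\varepsilon^2)\},\qquad \kappa=\max_k\min(k,N_k),\qquad \psi(p)=\min(p,\gamma\sqrt p).$$
Here and below, maxima are over $1\le k\le\min(n,d)$. We call $\kappa$ the *effective rank*. The quantity that governs the complexity is
$$\mathcal Q=d\kappa+\max_kkN_k+T\Big(d\,\psi(\kappa)+\max_kk\,\psi(N_k)\Big). \tag{3}$$

Algorithm 2 is always run with
$$h=\frac{\varepsilon}{5L},\qquad K=\lceil\log_2(50T)\rceil,\qquad 0<\mu\le\frac{c\,\varepsilon}{\gamma Ld^2\log(nT)}. \tag{4}$$

## 4. Convergence Analysis

### 4.1. Important Lemmas

**Lemma 1:** Let $w$ be a probability vector, let $m\ge1$, and let $y_i\in\mathbb R^s$ be given for $i\in\operatorname{supp}w$. One can sample a probability vector $w'$ supported in $\operatorname{supp}w$ such that
$$\sum_i(w_i'-w_i)y_i=0,\qquad |\operatorname{supp}w'|\le m+2s+2,$$
$$\mathbb Ew'=w,\qquad \operatorname{Cov}(w')\preceq\frac2m\operatorname{diag}(w).$$

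**Proof:** Call $i$ free if $0<w_i<1/m$. Suppose there are $q\ge2s+2$ free indices. The vectors $u$ supported on them with $\sum_iu_i=0$ and $\sum_iu_iy_i=0$ form a subspace $H\subseteq\mathbb R^q$ of dimension at least $q/2$.

We claim that some $U\succeq0$ of trace one, with range in $H$, satisfies $U\preceq2\operatorname{diag}U$. Otherwise the minimax theorem gives $G\succeq0$ with $u^\top Gu>2u^\top(\operatorname{diag}G)u$ for all unit $u\in H$. By compactness this remains true with $\operatorname{diag}G$ replaced by $E=\operatorname{diag}G+\eta I$, for some $\eta>0$. Then $E^{-1/2}GE^{-1/2}\succeq0$ has at least $q/2$ eigenvalues greater than $2$. Its trace is at most $q$, a contradiction.

Write $U=\sum_a\lambda_au_au_a^\top$ with $\lambda_a>0$ and unit $u_a\in H$. Let $t_a^\pm>0$ be the largest steps along $\pm u_a$ that keep the free coordinates in $[0,1/m]$. Choose $a$ with probability proportional to $\lambda_a/(t_a^+t_a^-)$. Move by $t_a^+u_a$ with probability $t_a^-/(t_a^++t_a^-)$, and by $-t_a^-u_a$ otherwise. This step has mean zero and covariance proportional to $U$, and at least one index ceases to be free.

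Repeat until fewer than $2s+2$ indices are free. At most $m$ weights are at least $1/m$, which gives the support bound. Orthogonality of martingale increments gives $\operatorname{Cov}(w')\preceq2\operatorname{diag}(\operatorname{Var}w_i')$. An initially free weight stays in $[0,1/m]$, so its variance is at most $w_i/m$. The other weights never move. ∎

**Lemma 2:** Let $a_i=\nabla f_i(x)$ or $a_i=\nabla f_i(x)-\nabla f_i(x')$, according to the input of Algorithm 1. Its output $v$ has mean $\hat\nabla f(x)$ or $\hat\nabla f(x)-\hat\nabla f(x')$, respectively, and
$$\mathbb E\|v-\mathbb Ev\|^2\le\sum_{(k,m)}\frac{8\operatorname{tail}_k(a)+64\eta^2d^4}{m},\qquad \eta=\gamma L\mu. \tag{5}$$

**Proof:** The weights form a martingale, which gives the mean. It remains to bound the second moment of the increment $\sum_i(w_i'-w_i)\tilde a_i$ of one stage. We may assume $k\le d$.

Let $S$ have columns $g_1,\dots,g_s$. For the analysis, define $y_i$ for every $i$, whether it was queried or not. Let $\mathcal A$ be any affine map determined by $S$ and the instance, and put $r_i=\tilde a_i-\mathcal A(y_i)$. The balance constraints show that the increment equals $\sum_i(w_i'-w_i)r_i$. Since $S$ is independent of $w$ and $\mathbb Ew_i=1/n$, Lemma 1 bounds its second moment by
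$$\frac2m\,\mathbb E\sum_iw_i\|r_i\|^2=\frac2m\,\mathbb E\,\frac1n\sum_i\|r_i\|^2. \tag{6}$$

Integrating Assumption 2 along a segment gives
$$\frac1n\sum_i|\hat a_i(g)-\langle a_i,g\rangle|^2\le\eta^2\|g\|^4.$$
Thus $\tilde a_i-a_i$ has mean square at most $\eta^2d$, and $y_i-S^\top a_i$ has mean square at most $\eta^2\|S\|_F^4$. If $k=0$, the choice $\mathcal A=\bar a$ now suffices.

For $k\ge1$, let $V$ contain $k$ leading orthonormal eigenvectors of the covariance of the $a_i$. Put
$$Z=V^\top S,\qquad J=(ZZ^\top)^{-1}Z,\qquad \mathcal A(y)=\bar a+VJ(y-S^\top\bar a).$$
With $a_i^\perp=(I-VV^\top)(a_i-\bar a)$, we have
$$r_i=\big(a_i^\perp-VJS^\top a_i^\perp\big)+(\tilde a_i-a_i)-VJ(y_i-S^\top a_i). \tag{7}$$
The inverse Wishart formula gives $\mathbb E\|J\|_F^2=k/(s-k-1)=1$. The vector $S^\top a_i^\perp$ has law $N(0,\|a_i^\perp\|^2I)$ and is independent of $Z$. So the first term of (7) has second moment $2\|a_i^\perp\|^2$.

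For the last term, $\rho=\|S\|_F$ is independent of $\rho J$, which depends only on $S/\rho$. Hence
$$\mathbb E\,\rho^4\|J\|_F^2=\frac{\mathbb E\rho^2}{\mathbb E\rho^{-2}}\le(ds)^2\le9d^4.$$
The root mean square of $r_i$ is therefore at most $\sqrt{2\operatorname{tail}_k(a)}+4\eta d^2$. Substituting in (6) proves (5). ∎

The map $\mathcal A$ occurs only in the proof. The algorithm never has to learn the eigenvectors.

For $l\in\{0,\dots,K-1,\infty\}$, put
$$\rho_l=\gamma2^l,\qquad X_l(j)=\min(\rho_l^2,\sigma_j^2/\varepsilon^2).$$

**Lemma 3:** Suppose each schedule has at most $2+\log_2n$ stages and
$$\sum_l\ \sum_{(k,m)\in\mathcal S_l}\frac{X_l(\lfloor k/2\rfloor+1)}{m}\le10^{-5}. \tag{8}$$
Then the output $\hat x$ of Algorithm 2 satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon/3$. In particular, it is $\varepsilon$-stationary with probability at least $2/3$.

**Proof:** A call at a finite level $l$ uses points at distance at most $2^lh$, so $\operatorname{tail}_0(a)\le\rho_l^2\varepsilon^2$. Taking the sum of the leading $(j-1)$-dimensional eigenspaces at the two points gives $\operatorname{tail}_{2j-2}(a)\le4\sigma_j^2$. Thus
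$$\operatorname{tail}_k(a)\le4\varepsilon^2X_l(\lfloor k/2\rfloor+1).$$
The same bound holds for the initial call, with $l=\infty$.

The error $v_t-\hat\nabla f(x_t)$ is the sum of the error of the initial call and one error for each nonzero binary digit of $t$. These calls have distinct levels, and each error has conditional mean zero. By Lemma 2,
$$\mathbb E\|v_t-\hat\nabla f(x_t)\|^2\le32\cdot10^{-5}\varepsilon^2+64(K+1)(2+\log_2n)\eta^2d^4.$$
Also $\|\hat\nabla f-\nabla f\|\le L\mu\sqrt d$. For small enough $c$ in (4), it follows that $\mathbb E\|v_t-\nabla f(x_t)\|\le\varepsilon/20$.

Smoothness gives
$$f(x_{t+1})\le f(x_t)-h\|\nabla f(x_t)\|+2h\|v_t-\nabla f(x_t)\|+Lh^2/2,$$
where $x_{2^K}$ is defined by one more step. Summing yields
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{h2^K}+\frac{\varepsilon}{10}+\frac{Lh}{2}\le\frac{3\varepsilon}{10}.\qquad∎$$

We next construct the hard instances. Their parameters are positive integers $p\le n$, $D$ and $M$. Write $x=(\tau,y,z)\in\mathbb R\times\mathbb R^D\times\mathbb R^{d-D-1}$. The variable $z$ carries a chain of $M$ links, and $\tau$ marks the current link. Opening a link requires estimating a mean of $p$ vectors in $\mathbb R^D$.

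Split the components into $p$ groups of sizes $n_a\ge n/(2p)$. Draw independent $\xi_{aj}\sim N(0,I_D/D)$ for $1\le a\le p$ and $-1\le j\le M$. For $i$ in group $a$, set
$$b_{ij}=\frac{n}{n_a\sqrt p}\,\xi_{aj},\qquad u_j=\frac1n\sum_ib_{ij}=\frac1{\sqrt p}\sum_a\xi_{aj}.$$
Independently, draw a uniformly random orthonormal family $\nu_1,\dots,\nu_M$ in the $z$-space.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth, nonnegative, nondecreasing $\Phi$ whose derivative has compact support and equals $8$ on $[-1,3]$. Put
$$\varphi(s)=\Psi(s+2)-\Psi(s+1),\qquad \beta(s)=\Psi(s+4)-\Psi(s+1),\qquad P_R(y)=\big(1-\Psi(\|y\|/R)\big)y.$$
These functions have the following properties.

- $\varphi\ge0$ vanishes outside $(-1,1)$, and its integer translates sum to one.
- $\beta\ge0$ equals one on $[-2,0]$ and vanishes outside $(-3,1)$.
- $P_R$ is the identity on the ball of radius $R$, and $\|P_R\|\le2R$. Its first two derivatives are bounded by $C$ and $C/R$.

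Let $\Lambda,R,\Gamma,R'$ be large universal constants, chosen in this order below. Set $\zeta_j=\langle\nu_j,P_{R'\sqrt M}(z)\rangle$ for $1\le j\le M$, with $\zeta_0=2$ and $\zeta_{M+1}=0$. Set $\chi_j=\Psi(\zeta_j-1)$ for $1\le j\le M$, with $\chi_j=1$ for $j\le0$ and $\chi_j=0$ for $j>M$. With $\hat y=y/\sqrt{1+\|y\|^2}$, define
$$G=\sum_{j=-1}^M\varphi(\tau-j)\Psi(10\langle u_j,\hat y\rangle),\qquad W=\int_0^\tau\Big(1-2\sum_{j\in\mathbb Z}\varphi(s-j)\chi_j\Big)ds,$$
$$\begin{aligned}F_i(x)={}&\Lambda\Big(\frac{\|y\|^2}2-\sum_{j=-1}^M\varphi(\tau-j)\langle b_{ij},P_R(y)\rangle\Big)+\frac{\|z\|^2}2+\Gamma W\\&-\sum_{j=1}^M\Big[\Psi(\zeta_{j+1})+G\,\beta(\tau-j)\Psi(\zeta_{j-1})\Big]\Phi(\zeta_j).\end{aligned} \tag{9}$$

Let $F$ be the average of the $F_i$. Let $\mathcal E$ be the event that $\|\xi_{aj}\|\le2$ and $|\langle u_j,u_{j'}\rangle-\mathbf 1_{j=j'}|\le0.01$ for all indices. Gaussian concentration gives $\Pr(\mathcal E)\ge0.99$ when $D\ge C\log(2pM)$.

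**Lemma 4:** There is a universal $C_0\ge256$ such that the following hold on $\mathcal E$.

(a) $F$ is $C_0$-smooth, each $F_i$ is $C_0\sqrt p$-smooth, and $F(0)-\inf F\le C_0M$.

(b) At every point, the covariance of the $\nabla F_i$ has trace at most $C_0p$ and rank at most $\min(p-1,D+1)$.

(c) If $\|\nabla F(x)\|\le1$, then $\zeta_M\ge2$.

**Proof:** (a) Regard the last two terms of (9) as functions of $(\tau,y,\zeta)$. Their Hessian in $\zeta$ is tridiagonal with bounded entries. Only boundedly many summands contribute to derivatives in $(\tau,y)$ at any point. So their whole Hessian is bounded. Their gradient in $\zeta$ has norm $O(\sqrt M)$, so composition with $P_{R'\sqrt M}$ keeps the Hessian bounded. The remaining terms are controlled by $\|u_j\|\le1.01$ and $\|b_{ij}\|\le4\sqrt p$. The gap bound follows from $F(0)\le0$, $W\ge-M-1$ and the boundedness of $\Phi$.

(b) The function $F_i-F$ depends only on $(\tau,y)$ and on the group of $i$. Its gradient has norm $O(\sqrt p)$.

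(c) Suppose $\|\nabla F(x)\|\le1$, and put $u(\tau)=\sum_j\varphi(\tau-j)u_j$. The derivative in $y$ gives
$$\|y-P_R'(y)^\top u(\tau)\|\le C/\Lambda\le0.05$$
for large $\Lambda$. This bounds $\|y\|$ independently of $R$. For large $R$ we therefore have $P_R'(y)=I$, and
$$\|y-u(\tau)\|\le0.05. \tag{10}$$

All terms of $F$ other than $\Gamma W$ have bounded derivative in $\tau$. Choosing $\Gamma$ large ensures
$$|\partial_\tau W|<1. \tag{11}$$

Let $\pi_j$ be minus the derivative in $\zeta_j$ of the last two terms of (9). Every contribution to $\pi_j$ is nonnegative, and $\pi_j\le C$. The derivative in $z$ gives $\|z\|\le1+C\sqrt M<R'\sqrt M$ for large $R'$. Hence $|\zeta_j-\pi_j|\le1$, and in particular $\zeta_j\ge-1$. If the $j$-th square bracket in (9) is at least $1/2$ and $\zeta_j<3$, then $\pi_j\ge4$, which is impossible. Thus
$$\text{the } j\text{-th bracket is at least }1/2\ \Longrightarrow\ \zeta_j\ge3. \tag{12}$$

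Let $j_*$ be the largest index in $\{0,\dots,M\}$ with $\zeta_{j_*}\ge2$, and suppose $j_*<M$. Downward induction with (12) gives $\chi_j=1$ for $j<j_*$, while $\chi_j=0$ for $j>j_*$. So $\partial_\tau W=-1$ if $\tau\le j_*-1$, and $\partial_\tau W=1$ if $\tau\ge j_*+1$. By (11), $|\tau-j_*|<1$. Therefore $\beta(\tau-j_*-1)=1$.

Some $j\in\{-1,\dots,M\}$ has $\varphi(\tau-j)\ge1/2$. By (10), $\langle u_j,y\rangle\ge0.43$ and $\|y\|\le1.06$. Thus $\langle u_j,\hat y\rangle\ge0.2$ and $G\ge1/2$. Now (12) gives $\zeta_{j_*+1}\ge3$, a contradiction. ∎

**Lemma 5:** Let $D\ge C\log(2pM)$ and $d-D-1\ge CM\log(2pDM)$. Consider an algorithm that makes at most $10^{-5}pDM$ value queries to (9), or at most $10^{-5}pM$ queries that return both value and gradient. Its output has $\zeta_M\ge2$ with probability at most $0.05$.

**Proof:** Fix the algorithm's random seed, and consider first $Q$ value queries. We simulate the oracle while maintaining a set of *exposed* indices $j$ and a counter $q$. The simulator knows all $\xi_{aj}$ for exposed $j$, and it knows $\nu_1,\dots,\nu_q$. Initially nothing is exposed and $q=0$. It handles a query to group $a$ at $(\tau,y,z)$ as follows.

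1. If $q<M$, $\beta(\tau-q-1)>0$, and $\varphi(\tau-j)>0$ for some exposed $j$, increase $q$ by one.
2. Measure $\langle\xi_{aj},y\rangle$ for each unexposed $j$ with $\varphi(\tau-j)>0$. There are at most two such $j$.
3. Return (9), with $\zeta_j$ replaced by zero for $j>q$ and with the unexposed terms of $G$ deleted.
4. Expose each $j$ for which the conditional mean of $u_j$, given the simulator's observations, has norm at least $1/20$.

Since $P_R(y)$ is a multiple of $y$, the answer uses only observed data.

Call a query or output *regular* if, before it is processed, $\langle u_j,\hat y\rangle<1/10$ for all unexposed $j$ and $\zeta_j<1$ for all $j>q$. Near a regular query the deleted terms of $G$ vanish. The only term there that can depend on an unknown $\nu_j$ is
$$G\,\beta(\tau-q-1)\Psi(\zeta_q)\Phi(\zeta_{q+1}).$$
Either step 1 reveals $\nu_{q+1}$, or the smooth nonnegative factor $G\beta$ vanishes at the query, together with its gradient. The simulated and true runs therefore agree as long as all points are regular.

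All observations of the $\xi_{aj}$ are adaptively chosen linear measurements of single vectors. Given the history, these vectors remain independent Gaussians, each conditioned on its measured directions. An unexposed $u_j$ thus has mean of norm below $1/20$ and covariance at most $I/D$. It violates regularity at the next point with probability at most $e^{-D/800}$.

Each unknown $\nu_j$ is uniform on the unit sphere orthogonal to the known ones. It violates regularity with probability at most $e^{-c(d-D-1-M)/M}$. By a union bound, all queries and the output are regular with probability at least $0.99$.

Each measurement changes the conditional mean of one $u_j$ by a martingale increment of second moment at most $1/(pD)$. Stop each martingale just before its index is exposed. There are at most $2Q$ measurements, so Markov's inequality gives
$$\mathbb E\,\#\{\text{exposed indices}\}\le\frac{800\,Q}{pD}.$$
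An exposed $j$ can raise the counter only to one of the five integers in $(j-2,j+4)$. Hence
$$\Pr(q=M)\le\frac{4000\,Q}{pDM}\le0.04.$$
If $q<M$, a regular output has $\zeta_M<1$. This proves the claim for values.

For gradient queries, measure all $D$ coordinates of $\xi_{aj}$ in step 2, and also return the gradient in step 3. The same argument applies with $DQ$ in place of $Q$. ∎

### 4.2. Convergence Analysis

With both sums taken over the powers of two $k=1,2,4,\dots$ that are at most $\kappa$, put
$$A_0=\Big(\sum_k\sqrt{kN_k}\Big)^2,\qquad A_1=\Big(\sum_k\sqrt{k\,\psi(N_k)}\Big)^2.$$

**Theorem 1** Under Assumptions 1–3, there are schedules for which Algorithm 2 finds an $\varepsilon$-stationary point with probability at least $2/3$ using
$$O\big(d\kappa+A_0+T(d\,\psi(\kappa)+A_1)\big) \tag{13}$$
function values. This is at most $O(\mathcal Q\log^2(2\kappa))$.

**Proof:** For $N\ge1$ and finite $l$, let $\bar\rho=\max(\gamma,\sqrt N)$ and
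$$\omega_l(N)=\min(\rho_l/\bar\rho,\ \bar\rho/\rho_l)^{1/2},\qquad b_l(N)=\frac{\min(\rho_l^2,N)}{\omega_l(N)}.$$
Checking the cases $\rho_l\ge\bar\rho$ and $\rho_l<\bar\rho$ gives $2^{-l}b_l(N)=\psi(N)\omega_l(N)$. Summing geometric series,
$$\sum_{l<K}\omega_l(N)\le7,\qquad \sum_{l<K}2^{-l}b_l(N)\le7\psi(N). \tag{14}$$
For the initial call, set $\omega_\infty=1$ and $b_\infty(N)=N$.

Let $\bar k$ be the least power of two greater than $\kappa$. The definition of $\kappa$ gives $N_{\bar k}\le\kappa$. Put $\theta_{\bar k}=1$. For powers of two $k\le\kappa$, put $\theta_k=\sqrt{k\psi(N_k)/A_1}$ at finite levels and $\theta_k=\sqrt{kN_k/A_0}$ at level $\infty$. In both cases $\sum_{k\le\bar k}\theta_k=2$. With $C_1=3\cdot10^6$, choose the schedules as follows.

- If $\rho_l\le\sqrt\kappa$, use the single stage $(0,\ C_1b_l(\kappa))$.
- Otherwise, use the stages $(2k-2,\ C_1b_l(N_k)/\theta_k)$ for $k=1,2,4,\dots,\bar k$.

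A schedule of the first kind contributes at most $\omega_l(\kappa)/C_1$ to (8). In the second kind, $X_l(k)\le\min(\rho_l^2,N_k)$ unless both $\rho_l^2$ and $\sigma_k^2/\varepsilon^2$ exceed $n$. In that exceptional case $b_l(N_k)\ge n$, and the stage is deleted. So the stage indexed by $k$ contributes at most $\theta_k\omega_l(N_k)/C_1$. The sum in (8) is at most $23/C_1$, and Lemma 3 applies.

A call of the first kind costs $O(d\,b_l(\kappa))$. In a call of the second kind, the stage $k=1$ makes no queries. After the stage indexed by $k$, whether deleted or not, the support has size $O(b_l(N_k)/\theta_k+k)$. The next stage makes $O(k)$ queries per surviving component, and the final step makes $O(d)$. Since $\kappa\le d$, the call costs
$$O\Big(\sum_{k\le\kappa}\frac{k\,b_l(N_k)}{\theta_k}+d\,b_l(N_{\bar k})+d\kappa\Big).$$
At level $\infty$ this is $O(A_0+d\kappa)$. A finite level $l$ is called $O(2^{-l}T)$ times. Now (13) follows from (14), from $\sum_{k\le\kappa}k\psi(N_k)/\theta_k=A_1$, and from
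$$\kappa\sum_{l:\ \rho_l>\sqrt\kappa}2^{-l}\le2\psi(\kappa).$$
Finally, the sums defining $A_0$ and $A_1$ have at most $1+\log_2\kappa$ terms. ∎

The next schedules depend on neither the $\sigma_k$ nor $\gamma$. Given a budget parameter $B$, set $B_\infty=B$ and $B_l=2^{l-K}B$. Let $\mathcal S_l$ consist of the stages
$$\big(\lfloor\min(m,B_l/m)\rfloor,\ m\big), \tag{15}$$
where $m$ runs in decreasing order through the powers of two in $[B_l/d,\ n)$.

**Theorem 2** Suppose Assumptions 1–3 hold for some profile whose value (3) satisfies $B\ge C\mathcal Q\log^2(nT)$. Then Algorithm 2 with schedules (15) finds an $\varepsilon$-stationary point with probability at least $2/3$, using $O(B\log^2(nT))$ function values.

**Proof:** The hypothesis implies $B_l\ge d$. After a stage $(k,m)$ the support has size at most $9m$, and the first stage has $m\ge n/2$. Each stage therefore costs $O(mk)=O(B_l)$. The final support has size $O(B_l/d)$, also when the schedule is empty. Summing over stages and levels gives the query bound.

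To verify (8), fix a stage $(k,m)$ of $\mathcal S_l$. Put $j=\lfloor k/2\rfloor+1\le\min(n,d)$ and $X=X_l(j)$. For finite $l$ we have $2^l\psi(p)\ge\min(p,\rho_l^2)$. Since $2^K\le100T$, at every level, including $\infty$,
$$B_l\ge\lambda\max\{d\min(j,X),\ j\min(n,X)\},\qquad \lambda=\frac{B}{100\,\mathcal Q}\ge2.$$

If $k=m$, then $j>m/2$ and $m\ge B_l/d\ge\lambda\min(j,X)$. This forces $X\le m/\lambda$.

Otherwise $j>B_l/(2m)$, so $2m>\lambda\min(n,X)$. Since $m<n$, this forces $X\le2m/\lambda$.

Every term in (8) is thus at most $2/\lambda$. There are $O(\log^2(nT))$ terms, so Lemma 3 applies for large $C$. ∎

### 4.3. Optimality

**Theorem 3** Let $d\ge CT\log(nT)$ and $k_0=\lceil C\log(nT)\rceil$. For every profile $(\sigma_k)$ and every $\gamma\ge1$, the complexity of the class defined by Assumptions 1–3 is at least
$$c\,d\big(\kappa+T\psi(\kappa)\big). \tag{16}$$
For each $k$ with $k_0\le k\le\min(n,d)$, it is also at least
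$$c\,k\big(N_k+T\psi(N_k)\big). \tag{17}$$
For such $k$, at least $c(N_k+T\psi(N_k))$ queries are necessary even if each query also returns the component gradient. All three bounds hold with individually $\gamma L$-smooth components.

**Proof:** For (16), choose $k$ with $\min(k,N_k)=\kappa$, and put $p_*=\kappa$ and $D=\lfloor d/2\rfloor$. For the other two bounds, put $p_*=N_k$ and $D=\lfloor k/2\rfloor$. In each case let $p=\max(1,\lfloor p_*/C_0\rfloor)$.

A covariance of trace at most $C_0p\varepsilon^2$ and rank at most $\min(p-1,D+1)$ obeys Assumption 3. Indeed, it vanishes if $p=1$. Otherwise its rank is at most $k$, and its trace is at most $\sigma_k^2\le\sigma_j^2$ for all $j\le k$.

Put
$$\delta=\min(1,\gamma/\sqrt p),\qquad M=\lfloor T\delta/C_0^2\rfloor,\qquad \lambda=\frac{L\delta}{C_0\varepsilon}.$$
If $M\ge1$, take $f_i(x)=(\varepsilon/\lambda)F_i(\lambda x)$. On $\mathcal E$, Lemma 4 shows that this instance belongs to the class and has $\gamma L$-smooth components. It also shows that $\zeta_M\ge2$ at $\lambda x$ whenever $x$ is $\varepsilon$-stationary.

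The dimension conditions of Lemma 5 hold because $M\le T$, $p\le n$ and $D\le d/2$. An algorithm that is correct on the class succeeds on this random instance with probability at least $0.99\cdot2/3>0.05$. It therefore needs more than $10^{-5}pDM$ values, or more than $10^{-5}pM$ gradient queries.

Next, whether or not $M\ge1$, consider
$$F_i^\circ(x)=\tfrac12\|x\|^2-4\langle b_{i0},y\rangle,\qquad f_i(x)=\frac{\varepsilon^2}{L}F_i^\circ(Lx/\varepsilon).$$
On $\mathcal E$ this instance also belongs to the class. Its gap is below $10\varepsilon^2/L\le\Delta$, and its covariance has trace at most $256p\varepsilon^2$ and rank at most $\min(p-1,D)$. In the unscaled variables, stationarity requires $\|y-4u_0\|\le1$, and hence $\langle u_0,\hat y\rangle>1/10$.

Each value query is one linear measurement of one $\xi_{a0}$. As in Lemma 5, after $Q$ queries the conditional mean of $u_0$ has second moment at most $Q/(pD)$, and its conditional covariance is at most $I/D$. The required correlation therefore has probability at most
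$$\frac{400\,Q}{pD}+e^{-D/800}.$$
So $cpD$ values are necessary. A gradient query amounts to $D$ measurements, so $cp$ gradient queries are necessary.

Together the two instances give the lower bound $cDp(1+M)$, which is at least a constant multiple of $D(p+T\psi(p))$. For gradient queries the factor $D$ is absent. Since $p\ge p_*/(2C_0)$, all claims follow. ∎

In particular, the complexity lies between $c\mathcal Q$ and $C\mathcal Q\log^2(2\kappa)$ whenever both maxima in (3) are attained at indices $k\ge k_0$. The following cases give Table 1.

**Corollary 1** Let $d\ge CT\log(nT)$.

(a) If $d\ge n$, then for every profile the complexity is
$$\Theta\big(d\kappa+d\,\psi(\kappa)\,T\big).$$

(b) Suppose only that the gradient covariance has rank at most $r$ at every point, where $k_0\le r\le\min(n,d)$. Then the complexity is
$$\Theta\big(r(n+d)+(d\,\psi(r)+r\,\psi(n))\,T\big),$$
while $\Omega(n+\psi(n)T)$ gradient queries remain necessary.

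(c) Fix $\alpha>1$, and let $\sigma_k^2=\sigma^2k^{1-\alpha}$ for $k\le\min(n,d)$. Suppose $N=\sigma^2/\varepsilon^2$ satisfies $1\le N\le\min(n,d^\alpha)$. Up to powers of $\log(nT)$, the complexity is
$$dN^{1/\alpha}+N+T\big(d\,\psi(N^{1/\alpha})+\psi(N)\big).$$

**Proof:** (a) Since $N_k\le n$, geometric summation gives $A_0=O(\kappa n)$ and $A_1=O(\kappa\psi(n))$. The ratio $\psi(p)/p$ is nonincreasing, so $\kappa\psi(n)\le n\psi(\kappa)\le d\psi(\kappa)$. Thus (13) matches (16).

(b) Here $N_k=n$ for $k\le r$ and $N_k=1$ for $k>r$. So $\kappa=r$, $A_0=O(rn)$ and $A_1=O(r\psi(n))$. Apply Theorem 1, and Theorem 3 with $k=r$.

(c) Here $\kappa=\Theta(N^{1/\alpha})$, and indices $k>\kappa$ contribute to (3) no more than the terms containing $d$. For $1\le k\le\kappa$, we have $N_k=Nk^{1-\alpha}$. The quantity $kN_k$ is a power of $k$, so it is $O(N+d\kappa)$.

It remains to bound $k\psi(N_k)=\min\big(Nk^{2-\alpha},\ \gamma\sqrt N\,k^{(3-\alpha)/2}\big)$ for these $k$. For the two regimes of Table 1, namely $\gamma=1$ and $\gamma\ge\sqrt N$, this is a single power of $k$. For $\alpha\notin(2,3)$ it is monotone for every $\gamma$. In these cases it is $O(\psi(N)+d\psi(\kappa))$, and Theorem 1 gives the upper bound. The lower bound is (16) together with (17) at $k=k_0$; if $n<k_0$, then $N\le d$ and (16) alone suffices. ∎

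Part (c) is asserted only in the cases just treated: $\gamma=1$, $\gamma\ge\sqrt N$, or $\alpha\notin(2,3)$. In the remaining range an intermediate $k$ can dominate, and the full expression (3) must be used.

## 5. Conclusion

The cost of zeroth-order finite-sum optimization is governed by the spectrum of the gradient covariance. In high dimension with $d\ge n$, the optimal bound is the familiar variance-reduced one with $n$ replaced by the effective rank $\kappa$. At polylogarithmic rank and $\gamma=1$, the cost per step falls from $d\sqrt n$ to $d+\sqrt n$, up to logarithms, although the gradient complexity does not change.

The results concern exact values and query counts. The rounding uses semidefinite feasibility problems, and we have not optimized its running time. Theorem 2 adapts to the spectrum, but it uses $L$, $\Delta$ and $\varepsilon$ to set the step length and horizon, and it needs a sufficiently small $\mu$. The upper bounds hold in every dimension. Our lower bounds do not cover $d<CT\log(nT)$, and for $d<n$ they leave open the contribution of indices $k<k_0$ and a factor $\log^2(2\kappa)$ for general profiles.
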